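# The Cost of Omitting Feedback in Single Shooting: Tight Bounds for Fully Actuated Nonlinear Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Single shooting methods, such as the Constrained Sequential Linear Quadratic (CSLQ) algorithm, evaluate an optimal control problem only along open-loop simulations. We determine how many simulations the best such method needs to reach a mean first-order residual $\varepsilon$. The problems considered are fully actuated, have no path constraints, and may have any dimension. They have horizon $N$, initial gap $\Delta$ per stage, bounded derivatives of orders $2,\dots,p+1$, and state Jacobians of norm at most $e^\gamma$, where $0<\gamma\le1$. Under uniform regularity bounds and for sufficiently small $\varepsilon$, the answer is**

$$\Theta\left(\Delta\,\varepsilon^{-(p+1)/p}\left(1+\frac{\gamma N}{\log(1/\varepsilon)}\right)\right).$$

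**With affine feedback inside the simulations, the last factor disappears. The lower bound holds for randomized methods that see derivatives of all orders, on problems with one unstable mode and one stationary point. We also obtain the tight bound for any number of corrections per simulation. On a scalar family at fixed accuracy, the worst-case counts are bounded with feedback, linear in $N$ for the best open-loop method, and at least exponential in $N$ for CSLQ.**

## I. Introduction

Direct methods for optimal control are commonly divided into simultaneous methods, which treat the states as variables, and sequential methods, which obtain them by simulation [2]. Sequential methods divide further. Differential dynamic programming [4] and the feasibility-perturbed method of Tenny, Wright and Rawlings [5] adjust the controls by feedback while the simulation runs. The algorithm of Sideris and Bobrow [3], and its extension to path constraints by Rodriguez and Sideris [1], fix the whole control sequence first. In [1], the absence of the adjustment made in [5] is presented as a distinguishing feature of the resulting CSLQ algorithm, whose subproblems retain the sparsity of simultaneous methods. The convergence theorem of [1] gives no rate. This raises the question of what rate any method with this feature can have.

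The practical difficulty of open-loop simulation on unstable systems is well known; see, for example, [6]. It does not appear in the local linear rate, which is the same for the Gauss–Newton versions of single shooting, multiple shooting and differential dynamic programming [7]. Roulet et al. [8] prove global upper bounds for iterative linear quadratic methods when the control Jacobian is surjective, using smoothness constants that can grow exponentially with the horizon. Pfrommer et al. [9] avoid exponential growth by using stabilizing gains. Gonzalez et al. [10] relate the conditioning of parallel trajectory evaluation to the Lyapunov exponent. Exponential sample requirements are shown in [11], [12] for sampling-based methods that use no derivatives. None of these results is a lower bound for all methods that see the derivatives of the model. For unstructured minimization such a bound is known: the optimal number of evaluations has order $\varepsilon^{-(p+1)/p}$ [13], [14].

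In this paper, we show that omitting feedback multiplies the optimal number of simulations by $1+\gamma N/\log(1/\varepsilon)$, up to constants, on the class described in the abstract. To our knowledge, this is the first tight comparison of the two kinds of sequential method. The lower bound applies to every larger class of problems, including classes with path constraints. No choice of Hessian approximation, merit function, step length or memory can therefore give an open-loop method such as CSLQ an $N$-independent simulation count there. The upper bound shows that, on our class, exponential sensitivity costs only a linear factor.

The main difficulty is that each simulation evaluates all $N$ stages. A method could try to advance them together by taking short steps, or by learning the dynamics near a point before visiting it. We construct dynamics that are random at many length scales, and prove that one simulation makes expected progress equivalent to only $O(\log(1/\varepsilon)/\gamma)$ stages, however it is planned. The stage costs use the technique of randomly rotated chains from [14], [15], with a smooth norm-based indicator similar to that of [16].

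Section II states the model and proves the bounds. Section III treats a scalar example.

## II. Problem Formulation and Main Results

We consider problems of the form

$$\min_U\ J=\psi(x(N))+\sum_{n=0}^{N-1}L(x(n),u(n),n) \tag{1a}$$

$$\text{subject to}\quad x(n+1)=f(x(n),u(n),n),\qquad x(0)=0, \tag{1b}$$

where $x(n),u(n)\in\mathbb R^d$, $U=(u(0),\dots,u(N-1))$ and $X=(x(1),\dots,x(N))$. Vector norms are Euclidean, derivatives are measured in operator norm, and $\|X\|_\infty=\max_n\|x(n)\|$.

Fix an integer $p\ge1$. The class $\mathcal P(p,\gamma,\Delta,N)$ consists of the problems (1), in all dimensions, with $C^{p+1}$ data satisfying the following conditions.

- **(A1)** Everywhere, $\|f_x\|\le e^\gamma$, $\|f_u\|\le2$, $\|f_u^{-1}\|\le2$ and $\|L_u\|\le1$.
- **(A2)** The derivatives of $f,L,\psi$ of orders $2,\dots,p+1$ have norm at most $1$.
- **(A3)** $J(0)-\inf_UJ(U)\le N\Delta$.

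Throughout, $|\gamma|\le1$, and $C$ denotes positive constants depending only on $p$.

For costates $\lambda(1),\dots,\lambda(N)$, the first-order conditions have residuals

$$r_u(n)=L_u^T+f_u^T\lambda(n+1),\qquad r_x(n)=L_x^T+f_x^T\lambda(n+1)-\lambda(n),$$

with $r_x(N)=\psi_x^T-\lambda(N)$. The derivatives are evaluated along the trajectory of $U$. We call $U$ an *$\varepsilon$-KKT control* if

$$r(U):=\min_\lambda\frac1N\sum_{n=1}^N\big(\|r_u(n-1)\|+\|r_x(n)\|\big)\le\varepsilon. \tag{2}$$

This is a weak requirement. In particular, it follows from $\|\nabla_UJ\|\le\varepsilon$.

A method learns about the problem through simulations, or *rollouts*. A rollout reports its trajectory, together with the values and all existing derivatives of $f,L,\psi$ along it. There are three kinds.

- In an *open-loop rollout*, all of $U$ is chosen beforehand. Every evaluation made by CSLQ, including those in its line search, is of this kind.
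- In a *rollout with $m$ corrections*, the method selects up to $m$ times beforehand. At each of them it sees the current state and the earlier reports, and may replace the remaining controls. Pausing a simulator and resuming it with new controls is a correction.
- In a *feedback rollout*, each $u(n)$ is an affine function of $x(n)$ chosen beforehand. This is a special case of $N-1$ corrections.

Methods know $d$, $\varepsilon$ and the class parameters. They may use randomness and unlimited memory and arithmetic. Let $K_m$ be the least $K$ for which some method, using $m$ corrections per rollout, has an $\varepsilon$-KKT control among its first $K$ rollouts with probability at least $1/2$ on every problem in the class. Thus $K_0$ is the open-loop complexity. Define $K_{\rm fb}$ in the same way for feedback rollouts.

It is useful to express (2) in terms of the states. Hadamard's theorem says that a $C^1$ map of $\mathbb R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Hence $f(x,u,n)=x'$ has a unique solution $u=h_n(x,x')$. Every sequence $X$ is therefore a trajectory, with cost

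$$\Phi(X)=\psi(x(N))+\sum_{n=0}^{N-1}L\big(x(n),h_n(x(n),x(n+1)),n\big).$$

Write $\nabla_n$ for the gradient in $x(n)$, and put $G(X)=N^{-1}\sum_{n=1}^N\|\nabla_n\Phi(X)\|$.

***Lemma 2.1:*** If $X$ is the trajectory of $U$, then $r(U)\le G(X)\le8r(U)$.

*Proof:* The partial derivatives of $h_n$ are $-f_u^{-1}f_x$ and $f_u^{-1}$. The choice $\lambda^*(n+1)=-f_u^{-T}L_u^T$ thus gives $r_u(n)=0$ and $r_x(n)=\nabla_n\Phi$. This proves the first inequality. Any other costates satisfy $\|\lambda(n+1)-\lambda^*(n+1)\|\le2\|r_u(n)\|$. Consequently,

$$\sum_n\|\nabla_n\Phi\|\le\sum_n\|r_x(n)\|+2(1+e)\sum_n\|r_u(n)\|,$$

which proves the second. ∎

***Theorem 2.2:*** For each $p\ge1$ there are $c_p,C_p>0$ with the following property. Suppose that $N\ge1$, $m\ge0$ and

$$0<|\gamma|\le1,\qquad 0<\varepsilon\le(c_p|\gamma|)^{2p},\qquad \Delta\ge C_p\,\varepsilon^{(p+1)/p}. \tag{3}$$

Then, on $\mathcal P(p,\gamma,\Delta,N)$ and up to factors depending only on $p$,

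$$K_m\asymp\frac{\Delta}{\varepsilon^{(p+1)/p}}\left(1+\frac{\max\{\gamma,0\}\,N}{(m+1)\log(1/\varepsilon)}\right),\qquad K_{\rm fb}\asymp\frac{\Delta}{\varepsilon^{(p+1)/p}}. \tag{4}$$

The upper bounds are attained by a deterministic method using derivatives of order at most $p$. The lower bounds hold on $C^\infty$ problems with $f_u=I$, $L_u=0$, and a unique KKT point, which is a nondegenerate global minimizer.

For $\gamma>0$, the feedback rate is therefore attainable exactly when the controls can be corrected about once every $\log(1/\varepsilon)/\gamma$ steps, or more often. Subsections A and B prove the upper bounds. Subsections C and D prove the lower bounds.

### A. Formulation of the Blockwise Shooting Algorithm

The algorithm maintains a planned state sequence $Y$ and a simulated trajectory $X$ close to it. It improves the plan, then follows the new plan one block of stages at a time. Extending a trajectory in this way is in the spirit of continuation in shooting [17]. The norm penalty in Step 1 is the device of Ekeland [18].

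Let $\hat\Phi$ and $\hat h_n$ be the degree-$p$ Taylor polynomials of $\Phi$ at $X$ and of $h_n$ at $(x(n),x(n+1))$. The report of the rollout that produced $X$ determines them.

Implicit differentiation and (A1)–(A2) bound the derivatives of $h_n$ of orders $1,\dots,p+1$ by $C$. The chain rule then bounds the derivatives of orders $2,\dots,p+1$ of each summand of $\Phi$ by $C$. Hence there is $B=B(p)\ge1$ such that $\|\nabla^2h_n\|\le B$, the function $G$ is $B$-Lipschitz for $\|\cdot\|_\infty$, and

$$|\Phi-\hat\Phi|\le BNs^{p+1},\qquad \sum_n\|\nabla_n\Phi-\nabla_n\hat\Phi\|\le BNs^p, \tag{5a}$$

$$\|h_n-\hat h_n\|\le Bs^{p+1},\qquad \|\nabla h_n-\nabla\hat h_n\|\le Bs^p \tag{5b}$$

whenever each state argument is within $3s$ of the corresponding state of $X$. Set

$$s=\left(\frac{\varepsilon}{6B}\right)^{1/p},\qquad H=\begin{cases}\lceil\log(1/\varepsilon)/(2p\gamma)\rceil,&\gamma>0,\\ N,&\gamma<0.\end{cases}$$

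**Step 0:** Simulate $U=0$ to obtain $X$, and set $Y=X$.

**Step 1:** Choose

$$Y^+\in\arg\min_{\|W-Y\|_\infty\le s}\ \hat\Phi(W)+4BNs^p\|W-Y\|_\infty,$$

and put $y^+(0)=0$.

**Step 2:** Produce a trajectory $X^+$ in one of two ways.

*Case (a): $m$ corrections.* Divide $0,\dots,N-1$ into consecutive blocks of length $H$, the last possibly shorter. In the block starting at $n_0$, use

$$u(n_0)=\hat h_{n_0}(x^+(n_0),y^+(n_0+1)),\qquad u(n)=\hat h_n(y^+(n),y^+(n+1))\quad(n>n_0). \tag{6}$$

Each rollout repeats the controls of the completed blocks, completes up to $m+1$ further blocks, and uses zero controls afterward. The starting state of the first new block is zero or is known from the preceding rollout. The corrections supply the other starting states.

*Case (b): feedback.* Use one rollout with

$$u(n)=\hat h_n+\partial_1\hat h_n\,\big(x^+(n)-y^+(n)\big), \tag{7}$$

where $\hat h_n$ and its derivative in the first argument are evaluated at $(y^+(n),y^+(n+1))$.

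**Step 3:** If $\|Y^+-Y\|_\infty<s$, **exit** with the last simulated control. Otherwise replace $(X,Y)$ by $(X^+,Y^+)$ and return to Step 1. ∎

For $p=1$, Step 1 is explicit. If $G(X)\le4Bs$, keep the plan. Otherwise move each planned state a distance $s$ against $\nabla_n\Phi(X)$, when that vector is nonzero. For $p\ge2$, we make no claim about the arithmetic cost of Step 1.

### B. Properties of the Algorithm

***Theorem 2.3:*** Let $0<|\gamma|\le1$ and $0<\varepsilon\le(|\gamma|/(6B))^{2p}$. On every problem in $\mathcal P(p,\gamma,\Delta,N)$, the algorithm exits with an $\varepsilon$-KKT control within $1+\Delta/(2Bs^{p+1})$ iterations. An iteration uses $\lceil N/((m+1)H)\rceil$ rollouts in Case (a), and one in Case (b).

*Proof:* We first check that

$$2Bs\sum_{j=0}^{H-1}e^{\gamma j}\le1. \tag{8}$$

We have $s\le\varepsilon^{1/p}\le\gamma^2/(36B^2)$. For $\gamma<0$, the sum is at most $2/|\gamma|$, which suffices. For $\gamma>0$, it is at most $e^{\gamma H}/\gamma\le e\,\varepsilon^{-1/(2p)}/\gamma$. The left side of (8) is then at most $2eB\varepsilon^{1/(2p)}/\gamma<1$.

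Next we show that $\|X-Y\|_\infty\le s^p$ is preserved. If it holds, then $\|Y^+-X\|_\infty\le2s$. Put $\delta(n)=\|x^+(n)-y^+(n)\|$, so that $\delta(0)=0$.

In Case (a), suppose that $\delta(n_0)\le s^p$. Then (5b) applies to all the arguments in (6). By (A1), within this block,

$$\delta(n_0+1)\le2Bs^{p+1},\qquad \delta(n+1)\le e^\gamma\delta(n)+2Bs^{p+1}.$$

By (8), every state produced by the block has error at most $s^p$. This includes the starting state of the next block.

In Case (b), suppose that $\delta(n)\le s^p$. Then

$$\|u(n)-h_n(x^+(n),y^+(n+1))\|\le Bs^{p+1}+Bs^p\delta(n)+\tfrac B2\delta(n)^2\le3Bs^{p+1}.$$

Thus $\delta(n+1)\le6Bs^{p+1}\le s^p$. In both cases, $\|X^+-Y^+\|_\infty\le s^p$.

If the algorithm does not exit, comparison with $W=Y$ gives $\hat\Phi(Y^+)\le\hat\Phi(Y)-4BNs^{p+1}$. By (5a),

$$\Phi(Y^+)\le\Phi(Y)-2BNs^{p+1}.$$

Since $\inf\Phi=\inf J$, (A3) bounds the number of iterations.

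If it exits, $Y^+$ is an interior minimizer. Moving each of its states a small common distance against $\nabla_n\hat\Phi(Y^+)$ shows that $\sum_n\|\nabla_n\hat\Phi(Y^+)\|\le4BNs^p$. Hence $G(Y^+)\le5Bs^p$ and $G(X^+)\le6Bs^p=\varepsilon$. Lemma 2.1 applies. The rollout counts follow from Step 2. ∎

Substituting the values of $s$ and $H$ gives the upper bounds in (4).

### C. Formulation of the Hard Problems

We work in normalized units and rescale at the end. Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ and $u=(u_y,u_z)$. From now on, $y$ denotes this component of the state.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is nonincreasing on $[0,\infty)$. Let $\sigma(t)=1-\chi(t)$ for $t\ge0$, and $\sigma(t)=0$ otherwise. Then $\sigma$ is smooth, vanishes for $t\le\frac12$, and equals $1$ for $t\ge1$.

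*Dynamics.* A *family of gates* is a finite family of smooth functions $\tau_i:\mathbb R^d\to[0,1]$ that have pairwise disjoint supports and vanish where $|z|\ge3$. Suppose that a family $(\tau_{n,i})_i$ is given for each $n=1,\dots,N$. Let $j_*=\lceil\log_2(2N)\rceil$. For coefficients $\theta_{n,i,j,l}\in[-1,1]$, define $E_0=0$ and

$$E_n(x)=\sum_i\sum_{j=1}^{j_*}\sum_{l=0}^{2^j-1}\theta_{n,i,j,l}\,2^{-(p+2)j}\,\sigma\big(2^j\tau_{n,i}(x)-l\big). \tag{9}$$

The dynamics, with parameters $a$ and $\mu$, are

$$y(n+1)=u_y(n),\qquad z(n+1)=az(n)+\mu E_n(x(n))+u_z(n). \tag{10}$$

If the derivatives of the gates of orders $1,\dots,p+1$ are bounded in terms of $p$, then so are those of $E_n$. Indeed, at each point and for each $j$, at most one term of (9) has a nonzero derivative. Its derivatives of these orders are at most $C2^{-j}$.

*Costs.* Let $T\ge2$, and let $V=(v_1,\dots,v_T)$ be an orthonormal frame in $\mathbb R^{d-1}$. Put

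$$w_i=v_i^Ty,\qquad q_i=z^2+\sum_{l<i}(w_l-4)^2,$$

$$g_i(x)=-4(1+w_i)\big[1-\chi(w_i)+\chi(w_i)\chi(q_i/2)\big].$$

Here $q_i$ is also defined for $i=T+1$. With $R=C_0\sqrt T$, where the absolute constant $C_0$ is chosen in Lemma 2.5, set

$$\ell_V(x)=\tfrac12\|x\|^2+\chi(\|y\|/R)\sum_{i=1}^Tg_i(x), \tag{11}$$

$$\tau_i(x)=\chi\big(\|y\|/(2R)\big)\,\chi(w_i)\,\chi(q_i/6),\qquad i=2,\dots,T. \tag{12}$$

The hard problem has a separate frame $V_n$ for each stage. Its cost is $\sum_{n=1}^N\ell_{V_n}(x(n))$, and its dynamics are (10), with the gates (12) of $V_n$ at stage $n$.

The idea is that a method must raise $\tau_{n,i}$ to $1$ to discover the $i$th direction at stage $n$. Each increase activates coefficients of (9) that it has not seen. Their effect grows along the trajectory and moves later states away from their gates.

### D. Properties of the Hard Problems

Let $t_{n,i}(k)$ be the largest value of $\tau_{n,i}(x(n))$ in the first $k$ rollouts, with $t_{n,i}(0)=0$. Define the *progress* by

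$$P_k=\sum_{n,i}t_{n,i}(k).$$

The first lemma holds for arbitrary gates, including when $d=1$.

***Lemma 2.4:*** Fix the gates and the costs. Let $0<\gamma\le1$ and $0<\mu\le\frac12$, and assume that

$$a+\mu\,\partial_zE_n(x)\ge e^{\gamma/2}\quad\text{for all }x,n,\theta. \tag{13}$$

If the coefficients $\theta$ are independent and uniform on $[-1,1]$, then every method using open-loop rollouts of (10) satisfies

$$\mathbb E\,P_k\le\frac{Ck\log(1/\mu)}{\gamma}.$$

*Proof:* Condition on the random seed of the method, and consider rollout $k$. Call an index $b=(n,i,j,l)$ *crossed* if

$$t_{n,i}(k-1)\le l2^{-j}\quad\text{and}\quad t_{n,i}(k)\ge(l+1)2^{-j}.$$

Let $S_j$ be the number of stages having a crossed index of scale $j$.

At each stage, at most one record $t_{n,i}$ increases, since the gates have disjoint supports. Suppose that the increase is at least $2^{1-j_*}$, and let $j\ge1$ be least such that it is at least $2^{1-j}$. The increase is then at most $2^{2-j}$, and the interval traversed contains a dyadic interval of length $2^{-j}$. Since $N2^{1-j_*}\le1$, we obtain

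$$P_k-P_{k-1}\le1+\sum_{j=1}^{j_*}2^{2-j}S_j. \tag{14}$$

Fix $j$. Let $A_b$ be the event that $b=(n,i,j,l)$ is the lexicographically first crossed index of this scale. We claim that, on $A_b$, changing only $\theta_b$ preserves both $A_b$ and the controls of rollout $k$.

Indeed, all earlier rollouts had $2^j\tau_{n,i}(x(n))-l\le0$. The term containing $\theta_b$ therefore vanished in a neighborhood of every state visited at stage $n$. By induction, changing $\theta_b$ changes none of the earlier trajectories or reports. The controls of rollout $k$ are thus unchanged. Its states through time $n$ are also unchanged, because they do not involve $E_n$. These states and the earlier records determine whether $A_b$ occurs. This proves the claim.

Condition on all coefficients except $\theta_b$, with values for which $A_b$ occurs. By the claim, $\theta_b$ is still uniform. In rollout $k$, the controls and the components $y$ do not depend on it. Since $b$ is crossed, $\sigma(2^j\tau_{n,i}(x(n))-l)=1$. Equations (10) and (13) give

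$$\frac{\partial z(n+1+\nu)}{\partial\theta_b}\ge\mu\,2^{-(p+2)j}e^{\gamma\nu/2},\qquad 0\le\nu<N-n.$$

It follows that the conditional probability of $|z(n+1+\nu)|<3$ is at most $M_je^{-\gamma\nu/2}$, where $M_j=3\cdot2^{(p+2)j}/\mu$.

A stage can have a crossed index only if $|z|<3$ there. No stage before $n$ has one of scale $j$. The conditional expectation of $S_j$ is therefore at most

$$1+\sum_{\nu\ge0}\min\{1,M_je^{-\gamma\nu/2}\}\le2+\frac2\gamma(1+\log M_j)\le\frac{Cj\log(1/\mu)}\gamma.$$

The events $A_b$ of scale $j$ are disjoint, and $S_j=0$ outside their union. Hence the same bound holds for $\mathbb ES_j$. Insert it in (14) and sum over the rollouts. ∎

To describe what the costs reveal, call $x$ *$i$-blind*, for $1\le i\le T$, if either $\|y\|>2R$ or $|w_l|<\frac12$ for every $l>i$. Let $\ell^{[i]}$ be (11) with the sum restricted to its first $i$ terms. For $2\le l\le T$, let

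$$\tau_l^{[i]}=\begin{cases}\tau_l,&l\le i,\\ \chi(\|y\|/(2R))\,\chi(q_{i+1}/6),&l=i+1,\\ 0,&l>i+1.\end{cases}$$

These truncated functions depend on the frame only through $v_1,\dots,v_i$.

***Lemma 2.5:*** For a suitable absolute constant $C_0$, the following hold.

(a) The functions (12) form a family of gates and vanish at $0$. Their derivatives of orders $1,\dots,p+1$, and those of $\ell_V$ of orders $2,\dots,p+1$, are bounded by $C$. Moreover, $\ell_V(0)-\inf\ell_V\le12T$.

(b) Let $x^*=(4\sum_iv_i,0)$. If $\|\nabla\ell_V(x)\|<1$, then $\|y\|<R/2$, $w_T>3$, and $\ell_V=\frac12\|\cdot-x^*\|^2+\text{const}$ near $x$. In particular, $x^*$ is the only stationary point and is a nondegenerate global minimizer.

(c) Near an $i$-blind point $x$, all gates agree with their truncations $\tau_l^{[i]}$. If $i<T$ and $\tau^{[i]}_{i+1}(x)=1$, then $\ell_V=\ell^{[i+1]}$ near $x$. Otherwise, $\ell_V=\ell^{[i]}$ near $x$.

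*Proof:* (a) The closed sets $\Omega_i=\{|w_i|\le1,\ q_i\le6\}$ are pairwise disjoint, since $|w_i|\le1$ implies $q_l\ge9$ for all $l>i$. On $\Omega_i$ we have $|z|\le\sqrt6$, $\|\nabla q_i\|\le2\sqrt6$ and $\|\nabla^2q_i\|\le2$. The gate $\tau_i$ is supported in $\Omega_i$, and $q_i(0)\ge16$ for $i\ge2$. The radial cutoffs have derivatives of order $\nu$ of size $O(R^{-\nu})$. These facts prove the statements about the gates.

Write $g=\sum_ig_i$ as

$$g=\sum_i\zeta(w_i)-4\sum_i(1+w_i)\chi(w_i)\chi(q_i/2),\qquad \zeta(t)=-4(1+t)(1-\chi(t)).$$

Each derivative of $\zeta$ of positive order is bounded. The first sum therefore has gradient $O(\sqrt T)$. Its derivative of order $\nu\ge2$ is $\sum_i\zeta^{(\nu)}(w_i)v_i^{\otimes\nu}$, whose norm is at most $\sup|\zeta^{(\nu)}|$. The terms of the second sum are supported in the disjoint sets $\Omega_i$ and have bounded derivatives. Also,

$$|g|\le4T+4\sqrt T\,\|y\|. \tag{15}$$

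For $R\ge\sqrt T$, this is at most $8\sqrt TR$ on $\|y\|\le R$. The product rule now bounds the derivatives of $\chi(\|y\|/R)g$ of orders $2,\dots,p+1$ by $C$. It bounds the gradient by $C_1\sqrt T$, where $C_1$ is absolute and independent of $R$. Take $C_0=2(C_1+1)$. Finally, $\ell_V(0)=-4$, while (15) gives $\ell_V\ge-12T$.

(b) If $\|y\|\ge R/2$, then $\|\nabla\ell_V\|\ge R/2-C_1\sqrt T\ge1$. Thus the hypothesis forces $\|y\|<R/2$, and the radial cutoff in (11) equals $1$ near $x$. Put

$$\beta_l=-4(1+w_l)\chi(w_l)\chi'(q_l/2)\ge0.$$

Then $\partial_z\ell_V=z(1+\sum_l\beta_l)$, so $q_1\le(\partial_z\ell_V)^2<1$. Whenever $q_i<1$, we have $g_i=-4(1+w_i)$ near $x$, and hence

$$v_i^T\nabla_y\ell_V=(w_i-4)\Big(1+\sum_{l>i}\beta_l\Big).$$

Induction gives

$$q_{i+1}\le(\partial_z\ell_V)^2+\sum_{l\le i}(v_l^T\nabla_y\ell_V)^2\le\|\nabla\ell_V\|^2<1,\qquad i=1,\dots,T.$$

Therefore $w_T>3$. Near $x$, we have $\ell_V=\frac12\|x\|^2-4\sum_i(1+w_i)$, which is the asserted quadratic. The last statement follows because $\ell_V$ is coercive and so has a minimizer.

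(c) The claim is immediate if $i=T$ or $\|y\|>2R$. Otherwise, near $x$, we have $\chi(w_l)=1$ for $l>i$ and $q_l>12$ for $l>i+1$. This proves the statement about the gates. It also gives $g_l=0$ for $l>i+1$, and

$$g_{i+1}=-4(1+w_{i+1})\chi(q_{i+1}/2).$$

If $\tau_{i+1}^{[i]}(x)<1$, then $\|y\|>R$ or $q_{i+1}>3$. In either case, $\chi(\|y\|/R)g_{i+1}$ vanishes near $x$. ∎

The next lemma shows that gates cannot be skipped, even with corrections.

***Lemma 2.6:*** Let $d\ge T+32R^2\log(8N^2T^2)$. Fix $a,\mu,\theta$, and let $V_1,\dots,V_N$ be independent uniformly random frames. For any method, with any number of corrections, the following has probability at least $3/4$. Whenever $\|\nabla\ell_{V_n}(x(n))\|<1$ in a rollout $k\le NT$, we have $k\ge T$ and $t_{n,i}(k)=1$ for all $i=2,\dots,T$.

*Proof:* Run the method against an auxiliary simulator that keeps a level $i_n$ for each stage, initially $1$. The first $i_n$ vectors of $V_n$ are called *exposed*. On reaching $x(n)$ at level $i$, the simulator uses the gates $\tau_{n,l}^{[i]}$ in (9). If $i<T$ and $\tau_{n,i+1}^{[i]}(x(n))=1$, it raises the level by one. It reports the cost truncated at the resulting level.

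At every moment, the history and the decision to expose another vector depend only on the seed, on $\theta$, and on the vectors already exposed. Condition on this information when $x(n)$ is reached. Each unexposed vector of $V_n$ is then uniform on the unit sphere of the orthogonal complement of the exposed ones. That complement has dimension at least $d-T$.

For a uniform unit vector $v\in\mathbb R^\nu$ and a fixed unit vector $v'$, the spherical cap bound [19, Lemma 2.2] gives $\Pr(|v^Tv'|\ge t)\le2e^{-\nu t^2/2}$. Hence the conditional probability that $x(n)$ is not $i_n$-blind is at most

$$2T\exp\left(-\frac{d-T}{32R^2}\right).$$

The first $NT$ rollouts visit $N^2T$ states. With probability at least $3/4$, each is blind at the level held on arrival. On this event, Lemma 2.5(c) and induction show that the auxiliary and true runs coincide.

By Lemma 2.5(b), a point with gradient norm below $1$ is not $i$-blind for any $i<T$. Its stage must therefore have level $T$ on arrival. A level rises at most once per rollout, so $k\ge T$. Each rise to level $i$ occurs at a point where $\tau_{n,i}=1$. ∎

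*Proof of the lower bounds in Theorem 2.2:* Let $D=D(p)\ge1$ bound the derivatives of $\ell_V$ of orders $2,\dots,p+1$ and those of $E_n$ of orders $1,\dots,p+1$. Set

$$\mu=16\varepsilon,\qquad \eta=(D\mu)^{1/p},\qquad T=\left\lfloor\frac{\Delta}{12\mu\eta}\right\rfloor.$$

For suitable constants in (3), we have $D\mu\le|\gamma|/4$, $\eta\le1$, $T\ge2$ and $T\asymp\Delta\varepsilon^{-(p+1)/p}$. Choose $d$ and the frames as in Lemma 2.6.

If $\gamma<0$, take $a=0$ and $\theta=0$. If $\gamma>0$, take $a=e^\gamma-D\mu$ and choose $\theta$ uniformly, independently of the frames. In this case (13) holds, since $a-D\mu\ge e^\gamma-\gamma/2\ge e^{\gamma/2}$.

Write $\tilde f$ for the map in (10). The rescaled problem has dynamics and cost

$$f(x,u,n)=\eta\,\tilde f(x/\eta,u/\eta,n),\qquad J=\mu\eta\sum_{n=1}^N\ell_{V_n}(x(n)/\eta).$$

It satisfies (A1), with $f_u=I$ and $L_u=0$. For $2\le\nu\le p+1$, the derivatives of order $\nu$ of its dynamics and stage costs are bounded by $D\mu\eta^{1-\nu}=\eta^{p+1-\nu}\le1$. This is (A2). Since the gates vanish at $0$, zero controls give the zero trajectory. The initial gap is thus at most $12NT\mu\eta\le N\Delta$, which is (A3). Lemmas 2.1 and 2.5(b) give the assertion about the KKT point. Rollouts of the rescaled and normalized problems carry the same information.

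At an $\varepsilon$-KKT control, Lemma 2.1 gives

$$\frac1N\sum_{n=1}^N\|\nabla\ell_{V_n}(x(n)/\eta)\|\le\frac{8\varepsilon}\mu=\frac12.$$

At least $N/2$ stages therefore have normalized gradient norm below $1$.

Suppose that a method succeeds within $K\le NT$ rollouts with probability at least $1/2$ on every problem in the class. With probability at least $1/4$, it succeeds on our random problem and the event of Lemma 2.6 also holds. On this intersection,

$$K\ge T,\qquad P_K\ge N(T-1)/2\ge NT/4.$$

If the method is open-loop and $\gamma>0$, apply Lemma 2.4 conditionally on the frames. This gives

$$\frac{NT}{16}\le\mathbb EP_K\le\frac{CK\log(1/\varepsilon)}\gamma.$$

Both resulting bounds on $K$ are also true when $K>NT$. We conclude that

$$K_m\ge T,\qquad K_{\rm fb}\ge T,\qquad K_0\ge\frac{\gamma NT}{C\log(1/\varepsilon)}\quad(\gamma>0). \tag{16}$$

Finally, a rollout with $m$ corrections can be reproduced by $m+1$ open-loop rollouts, by restarting from time zero after each correction with the revised controls. Hence $K_0\le(m+1)K_m$. Combining this with (16) proves (4). ∎

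We remark that the hard problems need dimension only $O(T\log(NT))$. All their state components except $z$ are set directly by the controls. The lower bounds persist in larger classes that permit underactuation or path constraints, but we do not claim matching upper bounds for those classes. The theorem also leaves open the neutral case $\gamma=0$.

## III. Example: A Scalar Regulator

The factor $N$ is already present in dimension one, with a known quadratic cost. Consider

$$\min_U\ \frac12\sum_{n=1}^N(x(n)-2)^2,\qquad x(n+1)=F_n(x(n))+u(n),\qquad x(0)=0, \tag{17}$$

where the unknown smooth functions $F_n$ satisfy $F_n(0)=0$, $\frac74\le F_n'\le\frac94$ and $|F_n''|\le1$. These problems belong to $\mathcal P(1,1,2,N)$.

***Proposition 3.1:*** Fix $0<\varepsilon\le1/32$. As $N\to\infty$, the worst-case number of rollouts needed to find an $\varepsilon$-KKT control of (17) is:

(a) $O(1)$ for the best method using feedback rollouts;

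(b) $\Theta(N)$ for the best method using open-loop rollouts;

(c) $\Omega\big((7/4)^{N/4}/N\big)$ for CSLQ started at $U=0$, with any positive regularization weights and any step lengths in $(0,1]$ that do not increase the cost.

*Proof:* Part (a) and the upper bound in (b) follow from Theorem 2.3, applied with a smaller fixed tolerance if necessary. For the lower bounds, note that Lemma 2.1 gives

$$\frac1N\sum_{n=1}^N|x(n)-2|\le\frac14 \tag{18}$$

at every $\varepsilon$-KKT control.

For (b), use the single gate $\tau(x)=\chi(x-2)$ at each stage. Take $F_n(x)=2x+\mu E_n(x)$, with $p=1$ in (9). For a sufficiently small absolute constant $\mu$, these functions are admissible and satisfy (13) with $\gamma=1$. By (18), success within $K$ rollouts implies $P_K\ge N/2$. Lemma 2.4 then gives $N/4\le\mathbb EP_K\le CK$.

For (c), take $F_n(x)=F(x)=2x+(\sqrt{1+x^2}-1)/4$. Without path constraints, the merit function of CSLQ is $J$. Every iterate has $J\le2N$. Thus $\sum_n(x(n)-2)^2\le4N$ and $|x(n)|\le4\sqrt N$. On this interval, $F''\ge\kappa:=(17N)^{-3/2}/4$.

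The subproblem of [1, (2)] minimizes

$$\sum_{n=1}^N\Big((x(n)-2)\bar x(n)+\tfrac12\bar x(n)^2\Big)$$

plus nonnegative quadratic regularization terms, subject to $\bar x(n+1)=F'(x(n))\bar x(n)+\bar u(n)$ and $\bar x(0)=0$. Comparison with the zero step gives $\|\bar X\|\le4\sqrt N$.

Let $\delta(n)$ be the change of state caused by an accepted step $\alpha\bar U$, and put $\omega(n)=\delta(n)-\alpha\bar x(n)$. Then

$$\omega(0)=0,\qquad \omega(n+1)\ge F'(x(n))\,\omega(n)+\tfrac\kappa2\delta(n)^2.$$

In particular, $\omega$ is nonnegative. For $n<N$ it follows that

$$\tfrac\kappa2(7/4)^{N-1-n}\delta(n)^2\le\omega(N)\le8\sqrt N.$$

For $N\ge2$, an iteration therefore moves each state with $n\le\lceil N/2\rceil$ by at most $CN(4/7)^{N/4}$. These states start at zero, and (18) requires at least one of them to reach $1$. This proves (c). ∎

Part (c) quantifies the familiar sensitivity of a line search in the controls. Parts (a) and (b) show how much of this cost can be removed. A different open-loop method reduces it to linear growth in the horizon, and any further reduction in order requires adjusting the controls during the simulation.
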